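# Throttled Silver Steps: The Optimal Excess Risk of Gradient Descent on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the best excess risk that full-batch gradient descent can guarantee on smooth convex losses through the choice of a step-size schedule. With $n$ samples and $T$ steps, it is $T^{-\gamma}+n^{-1/2}$, where $\gamma=\frac{2p}{1+p}\approx1.12$ and $p=\log_2(1+\sqrt2)$. Thus about $n^{0.447}$ steps are necessary and sufficient for the optimal statistical rate, compared with $n^{1/2}$ for constant step sizes. The silver schedule, which has the optimal training rate, can have constant excess risk. Our analysis rests on a tradeoff between acceleration and stability, a perturbed iterate comparison with gradient flow, and convex functions whose curvature switches on at selected long steps.

## 1 Introduction

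Gradient descent (GD) can be accelerated by its step sizes alone. On smooth convex functions, the silver schedule of Altschuler and Parrilo (2023) improves the error after $T$ steps from $O(1/T)$ to $O(T^{-p})$, where $p\approx1.27$. No predetermined schedule does better (Jeong and Hong, 2026).

We ask how much of this speedup survives on unseen data. The goal is to minimize $F(x)=\mathbb E_\xi f(x;\xi)$ by running GD on the empirical risk of $n$ samples. For unit steps and 1-smooth losses, the stability argument of Hardt, Recht and Singer (2016) gives excess risk $O(1/T+T/n)$, so $\sqrt n$ steps attain the minimax rate. That argument needs every update to be nonexpansive, which fails for steps longer than $2$. Accelerated schedules depend on such steps. To our knowledge, it was open whether any schedule learns in polynomially fewer than $\sqrt n$ steps.

Our starting point is an idea from federated optimization. Yuan and Ma (2020) made Nesterov's method exponentially unstable by altering the curvature at selected iterates. They then recovered part of its speedup by weakening the acceleration until the workers stayed close to an idealized trajectory. We apply both halves of this idea to step sizes and generalization, and the resulting bounds match.

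First, **full step-size acceleration overfits**. For any fixed $\beta>0$, the silver schedule with $T\ge n^\beta$ has constant worst-case excess risk, already in dimension $O(n)$.

Second, **partial acceleration generalizes**. We cap each block of silver steps at a small fraction of the total step size used so far. Perturbations can still grow exponentially, but they saturate at a harmless size.

Third, **this tradeoff is optimal** among all predetermined nonnegative schedules, up to logarithmic factors.

**Table 1. Full-batch steps needed for excess risk $O(n^{-1/2})$.** Exponents are rounded.

| Method | Steps | Reference |
|---|---|---|
| GD, constant steps | $O(n^{0.5})$ | Hardt et al. (2016) |
| GD, any schedule | $\Omega(n^{0.393})$ | from Jeong and Hong (2026) |
| GD, silver schedule | not attained at any horizon | **Corollary 3.4** |
| GD, throttled silver schedule | $O(n^{0.447})$ | **Theorem 3.1** |
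| GD, any schedule | $\tilde\Omega(n^{0.447})$ | **Theorem 3.2** |
| Momentum with explicit regularization | $\tilde O(n^{0.25})$ | Attia and Koren (2022) |

### 1.1 Related work

Bousquet and Elisseeff (2002) and Hardt et al. (2016) established stability as a route to generalization. Chen, Jin and Yu (2018) studied its tradeoff with convergence. After Yuan and Ma (2020), Attia and Koren (2021) proved exponential uniform instability of Nesterov's method. Attia and Koren (2022) restored stability by regularizing the objective. We leave the objective and the GD update unchanged, and our lower bounds concern the risk itself.

The recursive structure of silver-type schedules was developed by Altschuler and Parrilo (2023), Grimmer, Shu and Wang (2024), and Zhang and Jiang (2024). Inequality (A.1) below is due to this line of work. Kornowski and Shamir (2024) used the overshoot of a long step to study anytime guarantees. The exponent $\gamma$ is also the optimal anytime optimization exponent (Zhang, Lee, Du and Chen, 2025; Jeong and Hong, 2026), through a similar balance of block sizes. However, no horizon-free schedule attains our guarantee (Corollary 3.5). Bai, Zeng and Zhou (2025) study long steps with a stochastic gradient oracle.

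Our overfitting instance uses the nearly orthogonal directions of Feldman (2016). Recording the sample in the iterate and then decoding it is an idea from lower bounds for nonsmooth losses (Schliserman, Sherman and Koren, 2024; Livni, 2024). Our comparison with gradient flow adapts the analysis of implicit Euler schemes by Nochetto, Savaré and Verdi (2000).

## 2 Preliminaries

### 2.1 Assumptions

**Assumption 1.**

- (a) Every $f(\cdot;\xi)$ is convex and 1-smooth on $\mathbb R^d$.
- (b) $F$ attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le1$.
- (c) $\|\nabla f(x;\xi)-\nabla F(x)\|\le1$ for all $x$ and $\xi$.

### 2.2 Notations

For an i.i.d. sample $S=(\xi_1,\dots,\xi_n)$, let $F_S=\frac1n\sum_if(\cdot;\xi_i)$. A *schedule* is a vector $h=(h_0,\dots,h_{T-1})$ of nonnegative numbers. It may depend on $n$ and $T$ but not on the instance or the sample. GD runs
$$x_0=0,\qquad x_{t+1}=x_t-h_t\nabla F_S(x_t).$$
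Let $R_n(h)$ be the supremum of $\mathbb E F(x_T)-F^*$ over all dimensions and all instances satisfying Assumption 1.

The *mass* of a set of steps is their sum. We write $H_t=\sum_{s<t}h_s$ and $H=H_T$. The sorted steps are $h_{(1)}\ge h_{(2)}\ge\cdots$, padded with zeros. Throughout,
$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad \gamma=\frac{2p}{1+p}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Main results

### 3.1 Main algorithm: the throttled silver schedule

The silver blocks are defined by $\sigma_0=()$ and $\sigma_{k+1}=(\sigma_k,\,1+\rho^{k-1},\,\sigma_k)$. Block $\sigma_k$ has $2^k-1$ steps and mass $\rho^k-1$. The *silver schedule* is the infinite sequence having every $\sigma_k$ as a prefix.

> **Algorithm 1 (throttled silver schedule with integer parameter $J\ge1$).**
> 1. Start with $2J$ steps of size $1$.
> 2. While the current mass $A$ is below $2J^2$, append the longest silver block of mass at most $A/J$.

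### 3.2 Theorems on the optimal excess risk

**Theorem 3.1 (upper bound).** Algorithm 1 produces a schedule $h$ with $O(J^{1+1/p})$ steps and mass $H\in[2J^2,4J^2]$, and
$$R_n(h)\le\frac{289}{H}+\frac{148H}{n}.$$
Consequently, for all $n$ and $T$, some schedule of length $T$ has $R_n(h)\le C(T^{-\gamma}+n^{-1/2})$.

**Theorem 3.2 (lower bound).** For all $n\ge2$ and $T\ge1$, every schedule of length $T$ satisfies
$$R_n(h)\ge c\left(\frac{T^{-\gamma}}{\log^Cn}+\frac1{\sqrt n}\right).$$

**Remark.** Theorem 3.1 matches the classical guarantee for $H$ unit steps while using only $O(H^{1/\gamma})$ gradients. Together, the theorems show that $\tilde\Theta(n^{1/(2\gamma)})$ steps are needed for risk $O(n^{-1/2})$.

### 3.3 Overfitting under full acceleration

**Theorem 3.3.** Suppose $h$ contains $K$ steps of size at least $\theta\ge128$, and
$$(\theta/32)^{K-2}\ge(4n)^5H/\theta .$$
Let $H'$ be the mass preceding the last of these $K$ steps. There is an instance of Assumption 1, with $\frac12$-Lipschitz losses in dimension $O(n+K)$, such that for every sample of size $n$,
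$$F(x_T)-F^*\ge\frac cK\left(\frac\theta{H'}\right)^2 .$$

**Corollary 3.4.** Let $h$ consist of the first $T$ silver steps.

- (a) For each $\beta>0$ there is $c_\beta>0$ such that $R_n(h)\ge c_\beta$ whenever $n$ is large enough and $T\ge n^\beta$.
- (b) For all $T\ge1$ and $n\ge2$, $R_n(h)\ge c/\log^{2p+1}n$.

**Corollary 3.5.** Fix an infinite nonnegative schedule and $\delta>0$. There are no horizons $T_n\le n^{1/2-\delta}$ for which $R_n(h_0,\dots,h_{T_n-1})=O(n^{-1/2})$.

**Remark.** The failure in Corollary 3.4 is one of generalization. For $T=2^k-1$, inequality (A.3) gives $F_S(x_T)\le F_S(x^*)+O(T^{-p})$ on every instance.

## 4 Proof sketch

### 4.1 Proof sketch of Theorem 3.1

**Step 1: comparison with a stable trajectory.** Replace each silver block of mass $B$ by gradient flow for time $B$. The resulting trajectory is stable and has excess risk $O(1/H+H/n)$. By smoothness, GD pays in addition the *squared* distance to this trajectory.

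**Step 2: a telescoping discrepancy bound.** One block increases that squared distance by at most $9B^2$ times the *decrease* in the squared gradient norm. The errors of successive blocks therefore telescope.

**Step 3: choosing the throttle.** With $B\le H_t/J$, a potential argument bounds the expected total discrepancy by $O(J^{-2}(1+H^2/n))$. Taking $J\asymp\sqrt H$ matches Step 1. A block of mass $B$ costs about $B^{1/p}$ steps, so $T\asymp J^{1+1/p}$.

### 4.2 Proof sketch of Theorems 3.2 and 3.3

**Step 1: turning instability into risk.** We build convex switches that act only at one long step and during the preceding unit of mass. The first switch writes a tiny vector whose direction identifies the sample. Each later switch multiplies its length by about $\theta$. The direction is free of cost on the sample and penalized in the population. Hence a schedule with risk $\varepsilon$ has only logarithmically many steps much longer than $\sqrt\varepsilon H$.

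**Step 2: long steps must be sparse.** We chain hard optimization instances together using the same switches. This shows that bounded risk forces $h_{(N)}=\tilde O((T/N)^p)$, except possibly for the first $O(\log T)$ ranks.

**Step 3: counting mass.** Risk $\varepsilon$ requires mass about $1/\varepsilon$. Under the two restrictions above, accumulating this mass takes $\tilde\Omega(\varepsilon^{-1/\gamma})$ steps.

## 5 Conclusions

Step sizes alone give a polynomial speedup for learning, with an exponent strictly smaller than the one available for training. Our lower bound concerns the last iterate under predetermined nonnegative steps. Randomized or adaptive steps, averaged outputs, and the exact logarithmic factor remain open.

# Appendices

Appendix A proves the upper bound, Appendix B the overfitting results, and Appendix C the lower bound for all schedules. The last two use the helper lemmas of Appendix D.

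## A Analysis of the throttled schedule

### A.1 Main lemmas and proof of Theorem 3.1

In the three lemmas, $f$ is any convex 1-smooth function. A *block* is a silver block or a single unit step. For a block of mass $B$ with iterates $x_0,\dots,x_N$, write $f_i=f(x_i)$ and $a_i=\|\nabla f(x_i)\|^2$.

**Lemma A.1 (one block).** Every block satisfies $a_N\le a_0$ and
$$\sum_{i<N}h_i\left(f_i-\tfrac12(h_i-1)a_i\right)\ge Bf_N+\tfrac12B(B+1)a_N.\tag{A.1}$$
A silver block also satisfies
$$f_0-f_N\le Ba_0+\tfrac12B(a_0-a_N).\tag{A.2}$$

**Lemma A.2 (discrepancy).** For a nonempty silver block and any solution of $\dot z=-\nabla f(z)$,
$$\|x_N-z(B)\|^2\le\|x_0-z(0)\|^2+9B^2(a_0-a_N).$$

**Lemma A.3 (potential).** Run consecutive blocks of total mass $H$ from the origin. Let $A_j$ be the mass and $G_j$ the squared gradient norm after $j$ blocks. For any $v$, with $g=\nabla f(v)$,
$$\sum_jA_j^2(G_j-G_{j+1})\le2\|v-g\|^2+2(H^2+H)\|g\|^2 .$$

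**Proof of Theorem 3.1.** The bounds on $H$ are immediate. The masses of successive nonempty silver blocks have ratio less than $4$, so a block appended at mass $A$ has mass at least $A/(4J)$. Hence at most $4J$ blocks start in a mass range $[x,2x)$, each with at most $(4x/J)^{1/p}$ steps. Summing over $x=2J^2/2^i$, $i\ge1$, gives $O(J^{1+1/p})$ steps.

Let $Z_S$ be the result of $2J$ unit steps on $F_S$ followed by gradient flow for time $H-2J$. We first give the standard analysis of $Z_S$. Both operations decrease $F_S$. For any $v$, a unit step from $x$ to $x^+$ and the flow satisfy, respectively,
$$\|x^+-v\|^2\le\|x-v\|^2+2(F_S(v)-F_S(x^+)),\qquad \tfrac{d}{dt}\|z-v\|^2\le2(F_S(v)-F_S(z)).$$
Thus $F_S(Z_S)-F_S(x^*)\le1/(2H)$.

Both operations are also nonexpansive. Replacing $\xi_i$ by an independent copy changes $\nabla F_S$ by at most $2/n$ everywhere, so it moves $Z_S$ by at most $2H/n$. The function $f(\cdot;\xi_i)-F$ is 1-Lipschitz and has mean zero at the output of the modified sample. Therefore $\mathbb E[F(Z_S)-F_S(Z_S)]\le2H/n$, and
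$$\mathbb EF(Z_S)-F^*\le\frac1{2H}+\frac{2H}n .$$

Now apply Lemmas A.2 and A.3 to $F_S$ with $v=x^*$. Each silver block has mass at most $A_j/J$, and every $G_j-G_{j+1}$ is nonnegative. Also $\|\nabla F_S(x^*)\|\le1$ and $\mathbb E\|\nabla F_S(x^*)\|^2\le1/n$. Hence
$$\mathbb E\|x_T-Z_S\|^2\le\frac{18}{J^2}\left(4+\frac{2H^2}n\right)\le\frac{288}H+\frac{144H}n .$$
Smoothness and $\|\nabla F\|^2\le2(F-F^*)$ give
$$F(x_T)-F^*\le2(F(Z_S)-F^*)+\|x_T-Z_S\|^2,$$
which proves the risk bound.

For the last assertion, take $J=\lfloor\min\{cT^{p/(1+p)},n^{1/4}\}\rfloor$ and pad with zero steps. If $J=0$, then $T$ is bounded and the zero schedule suffices. ∎

### A.2 One-block inequalities: Proof of Lemma A.1

We use the standard inequality
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{I}$$
Fix $v$, and put $g_v=\nabla f(v)$ and $u=v-g_v$. By (I),
$$\|x_{i+1}-u\|^2-\|x_i-u\|^2\le2h_i\left(f(v)-\tfrac12\|g_v\|^2-f_i\right)+h_i(h_i-1)a_i.$$
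So any block satisfying (A.1) also satisfies
$$\|x_N-u\|^2\le\|x_0-u\|^2+2B\left(f(v)-\tfrac12\|g_v\|^2-f_N\right)-B(B+1)a_N.\tag{A.3}$$

For a unit step, adding the two instances of (I) for $x_0,x_1$ gives $a_1\le a_0$. One of them reads $f_0-f_1\ge(a_0+a_1)/2$, which gives (A.1).

For silver blocks we induct on $k$. The empty block is trivial. Let $\sigma_k$ have mass $B$, and put $U=B+1$ and $b=U/\rho$. Then $\sigma_{k+1}$ has middle step $1+b$ and mass $B^+=B+U+b=\rho U-1$.

Let $x_m$ be the end of the first half. Write $g=\nabla f(x_m)$, $g'=\nabla f(x_N)$, $a=\|g\|^2$, $a'=\|g'\|^2$, $\Delta=f_m-f_N$ and $e=x_{m+1}-x_N$. Apply (A.3) to the second half with $v=x_m$ and with $v=x_N$, and apply (I) in both directions:
$$\begin{aligned}
\text{(i)}\quad&0\le2B\Delta-Ba-BUa'-\|e\|^2-2b\langle e,g\rangle,\\
\text{(ii)}\quad&0\le\|e\|^2+2\langle e,g'\rangle-B(U+1)a',\\
\text{(iii)}\quad&0\le\langle g,e+(1+b)g\rangle-\Delta-\tfrac12\|g-g'\|^2,\\
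\text{(iv)}\quad&0\le\Delta-\langle g',e+(1+b)g\rangle-\tfrac12\|g-g'\|^2 .
\end{aligned}$$
Adding these with weights $\frac12,\frac12,b,1$ gives
$$W:=(U-b)\left(\Delta-\tfrac12(a-a')\right)+b^2a-U^2a'\ge0 .$$
By (A.1) for the two halves, the left side of (A.1) for $\sigma_{k+1}$ exceeds its right side by at least
$$(U+b)\left(\Delta-\tfrac12(a-a')\right)+\tfrac12(U^2-b^2)a-\tfrac12(\rho^2-1)U^2a'=\rho W.$$
The identity uses $\rho^2=2\rho+1$. This proves (A.1).

Next, substitute $\|e\|^2\ge2B\langle e,g\rangle-B^2a$ in (i), and use $\langle e,g\rangle\ge\Delta-(1+b)a$ from (iii). The result is
$$\Delta\le(U+b)a+\tfrac12\rho B(a-a').$$
Inserting this in $W\ge0$ gives
$$\left[U^2+\tfrac12(U-b)(\rho B-1)\right](a-a')\ge0.$$
The bracket is positive, so $a'\le a\le a_0$. Finally, add the bound on $\Delta$ to (A.2) for the first half. Since $\rho B\le B^+$, we obtain (A.2) for $\sigma_{k+1}$. ∎

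### A.3 Discrepancy bound: Proof of Lemma A.2

Put $d=(x_0-x_N)/B$. Expanding (A.3) and using $2\langle g_v,d\rangle-\|g_v\|^2\le\|d\|^2$ gives, for every $v$,
$$\|x_N-v\|^2\le\|x_0-v\|^2+2B(f(v)-f_N)+B\|d\|^2-B(B+1)a_N.\tag{A.4}$$
At $v=x_0$ this reads
$$(B-1)\|d\|^2+(B+1)a_N\le2(f_0-f_N).\tag{A.5}$$

Let $x(t)=x_0-td$ for $0\le t\le B$. Inequality (A.4) at $v=z(t)$ and convexity give, respectively,
$$\begin{aligned}
-2\langle d,x(t)-z\rangle&\le2(f(z)-f_N)+(2t-B+1)\|d\|^2-(B+1)a_N,\\
2\langle\nabla f(z),x(t)-z\rangle&\le2(f_N-f(z))+2(1-t/B)(f_0-f_N).
\end{aligned}$$
The left sides sum to $\frac d{dt}\|x(t)-z(t)\|^2$. Put $E=f_0-f_N-Ba_N$. Integrating, the squared distance increases by at most $BE+B(\|d\|^2-a_N)$.

By (A.5), $\|d\|^2-a_N\le2E/(B-1)$. By (A.2), $E\le\frac32B(a_0-a_N)$. Since $B\ge\sqrt2$, we have $\frac32\cdot\frac{B+1}{B-1}<9$, and the lemma follows. ∎

### A.4 Potential analysis: Proof of Lemma A.3

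Let $X_j$ be the iterate after $j$ blocks, $u=v-g$, and
$$P_j=\|X_j-u\|^2+2A_j\left(f(X_j)-f(v)+\tfrac12\|g\|^2\right).$$
Let $B\ge1$ be the mass of the next block. Inequality (A.5), which also holds for unit steps, gives $f(X_j)-f(X_{j+1})\ge\frac12BG_{j+1}$. Together with (A.3), this yields
$$P_j-P_{j+1}\ge BA_{j+1}G_{j+1}\ge\tfrac12(A_{j+1}^2-A_j^2)G_{j+1}.$$
Initially $P_0=\|u\|^2$. By convexity, the final potential is at least
$$\|X-u\|^2+2H\langle g,X-u\rangle-H\|g\|^2\ge-(H^2+H)\|g\|^2,$$
where $X$ is the final iterate. Summation by parts, with $A_0=0$, completes the proof. ∎

## B Overfitting caused by long steps

### B.1 Construction

We halve the schedule and construct 2-smooth losses, undoing this at the end. Thus $h,\theta,H,H'$ now denote half their original values, and $\theta\ge64$. Let $\tau_0<\dots<\tau_k$ be the chosen steps, where $k=K-1$. Define
$$\lambda=\frac\theta{16},\qquad\eta=\frac{\theta}{(4n)^5H},\qquad r_i=\lambda^{i-k+1},\qquad q_i=\frac{r_i}{h_{\tau_i}+1}.$$
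Then $\lambda\ge4$, $q_i\le r_{i-1}/16$ for $1\le i\le k$, and $\sum_{i=1}^kq_i\le\frac18$. The hypothesis says $\lambda^{k-1}\ge1/\eta$, so $k\ge2$ and $q_1<\eta$.

**Encoding the sample.** Let $\xi$ be uniform on $\{1,\dots,2n\}$. A sample has a histogram $\alpha\in\mathbb Z_{\ge0}^{2n}$, and there are at most $2^{3n}$ histograms. Put
$$\nu_\alpha=\frac\alpha n-\frac{\mathbf 1}{2n},\qquad\bar\nu_\alpha=\frac{\nu_\alpha}{\|\nu_\alpha\|}.$$
The integer vectors $2n\nu_\alpha$ have norm in $[1,2n]$ and smallest entry $-1$. Thus no two are positive multiples of each other. Two nonparallel integer vectors have Gram determinant at least $1$, so
$$1-\langle\bar\nu_\alpha,\bar\nu_{\alpha'}\rangle\ge\frac1{32n^4}\qquad(\alpha\ne\alpha').\tag{B.1}$$
Choose unit vectors $u_\alpha\in\mathbb R^{200n}$ with $|\langle u_\alpha,u_{\alpha'}\rangle|\le\frac14$ for $\alpha\ne\alpha'$. Random normalized sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

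**The losses.** Write $x=(w,\zeta,y)\in\mathbb R^k\times\mathbb R^{2n}\times\mathbb R^{200n}$. Define
$$v_1=\max_\alpha\{\eta\langle\bar\nu_\alpha,\zeta\rangle-q_1\langle u_\alpha,y\rangle\},\qquad v_i=q_i\|y\|\quad(2\le i\le k).$$
Let $\Gamma_i$ be the switch of Lemma D.2 for the times $(0,\tau_i)$, and put
$$\Phi(x)=\sum_{i=1}^k\max\{\Gamma_i(w_i,v_i),-65\}.$$
This is convex because each $\Gamma_i$ is convex and nondecreasing in its second argument.

Let $\mathcal K_\xi=\operatorname{conv}\{\pm\lambda u_\alpha:\alpha_\xi\ge1\}$, and let $\psi_\xi$ be the Moreau envelope of $\lambda\operatorname{dist}(\cdot,\mathcal K_\xi)$. It is nonnegative, convex, 1-smooth and $\lambda$-Lipschitz. It equals half the squared distance when the distance is at most $\lambda$. With $\Phi^e$ the envelope from Lemma D.1, set
$$f(x;\xi)=\Phi^e(x)-\frac{\langle e_\xi-\mathbf1/(2n),\zeta\rangle}{H_{\tau_1}}+\psi_\xi(y).$$

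### B.2 Trajectory analysis: Proof of Theorem 3.3

Fix a sample with histogram $\alpha$. Hats denote proximal points for $\Phi$. We show by induction on $t$ that:

- $y_t$ is a multiple of $u_\alpha$, with norm at most $1$ for $t\le\tau_k$ and at most $\lambda$ afterwards;
- $\|\zeta_t-(H_t/H_{\tau_1})\nu_\alpha\|\le\eta$.

Assume these statements through time $t$. For every $\xi$ in the sample, $y_t\in\mathcal K_\xi$, so the penalties contribute no empirical gradient.

The $\zeta$- and $y$-components of any subgradient of $\Phi$ have norms at most $\eta$ and $\frac18$. Since $H_{\tau_1}\ge\theta$, it follows that $\eta\|\hat\zeta_t\|\le\frac12$, and so $|v_i|\le\frac12+\|\hat y_t\|/16$ at $\hat x_t$. This is at most $1$ for $t\le\tau_k$, and at most $\theta$ afterwards.

We can now apply Lemma D.2 to each switch. The $w_i$-component of the gradient always lies in $[-8,0]$. For $t\le\tau_i$, this gives $\hat w_{i,t}\le8H_{\tau_i}+8$, so $\Gamma_i\ge-64$ and the constant $-65$ is inactive. The $i$-th term then contributes $\pi_{i,t}$ times a subgradient of $v_i$, where
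$$\pi_{i,t}=0\ \text{ if }H_t\le H_{\tau_i}-1,\qquad\sum_{t<\tau_i}h_t\pi_{i,t}\le1,\qquad\pi_{i,\tau_i}=1.$$
For $t>\tau_i$, we have $\Gamma_i\le\theta-40\theta<-65$, and the term contributes nothing. Thus switch $i$ acts on $(\zeta,y)$ only during $(\tau_{i-1},\tau_i]$.

**The first switch.** Whenever $\pi_{1,t}>0$,
$$H_t/H_{\tau_1}\ge\tfrac12,\qquad\|\hat\zeta_t-(H_t/H_{\tau_1})\nu_\alpha\|\le2\eta,\qquad\|\hat y_t\|\le2q_1.$$
By (B.1) and $\|\nu_\alpha\|\ge1/(2n)$, the piece $\alpha$ of $v_1$ exceeds every other piece by at least
$$\eta\left(\frac1{128n^5}-4\eta\right)-4q_1^2\ge4\eta^2-4q_1^2>0 .$$
The $y$-gradient is therefore $-\pi_{1,t}q_1u_\alpha$. It follows that $y_{\tau_1+1}=ru_\alpha$ with $r\in[r_1/2,r_1]$.

The switch also pushes $\zeta$ in the direction $-\bar\nu_\alpha$. This displacement is at most $\eta$ through time $\tau_1$, which proves the second induction statement up to that time. The step $\tau_1$ adds a further displacement $\eta h_{\tau_1}\le\eta H$. After $\tau_1$ we therefore replace the second statement by
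$$\|\zeta_t-(H_t/H_{\tau_1})\nu_\alpha\|\le\eta(H+1).$$
The coordinate $\zeta$ enters only $v_1$, and after $\tau_1$ we need only $v_1\le\theta$. This still holds, because
$$\eta\|\hat\zeta_t\|\le\eta H/\theta+\eta^2(H+2)\le\theta/2,\qquad q_1\|\hat y_t\|\le\theta/2.$$
So the first switch stays off, and the displacement does not grow further.

**The later switches.** Suppose $y$ is a multiple of $u_\alpha$ with norm in $[r_{i-1}/2,r_{i-1}]$ at time $\tau_{i-1}+1$. Before step $\tau_i$, switch $i$ moves $y$ by at most $q_i\le r_{i-1}/16$. Thus $\hat y_t\neq0$, and the equation $y_t-\hat y_t=\pi_{i,t}q_i\hat y_t/\|\hat y_t\|$ shows that the $y$-gradient is $\pi_{i,t}q_i\,y_t/\|y_t\|$. So $y$ only shrinks until step $\tau_i$, which reverses its sign and gives it norm
$$h_{\tau_i}q_i-\|y_{\tau_i}\|\in[r_i/2,r_i].$$
This completes the induction and shows that $\|y_T\|\in[\lambda/2,\lambda]$.

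**The population risk.** The linear term has mean zero. The point with $w_i=8H_{\tau_i}+9$, $\zeta=0$ and $y=0$ minimizes $\Phi$ and every penalty. It is therefore a minimizer of $F$, of norm at most $D:=9\sqrt K H'$.

If $\xi$ is absent from the sample, then $|\langle u_\alpha,\cdot\rangle|\le\lambda/4$ on $\mathcal K_\xi$, so $\operatorname{dist}(y_T,\mathcal K_\xi)\ge\lambda/4$. At least half of the values of $\xi$ are absent. Hence $F(x_T)-F^*\ge\lambda^2/64$.

Finally, replace $f(x;\xi)$ by $f(Dx;\xi)/(2D^2)$. The new losses are 1-smooth. They are $\frac12$-Lipschitz because $\|\nabla f\|\le8\sqrt k+2+\lambda\le D$. They satisfy Assumption 1, and the original schedule produces the iterates $x_t/D$. The excess risk is at least $\lambda^2/(128D^2)\ge c\theta^2/(KH'^2)$. ∎

### B.3 Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4.** Every $2^l$-th silver step is at least $\rho^{l-1}$, and $H\le\rho T^p$. So for $K\le T$ there are $K$ steps of size at least $\theta=\rho^{-2}(T/K)^p$, and $H/\theta\le\rho^3K^p$. Whenever Theorem 3.3 applies, it gives $R_n(h)\ge cK^{-2p-1}$.

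For (a), take $K=\lceil6/\beta\rceil+2$. The hypotheses hold for large $n$. For (b), take $K=\lceil C\log n\rceil$. The hypotheses hold if $T\ge200K$. Otherwise Lemma D.3 with $k=T$ gives $R_n(h)\ge c/K^2$. ∎

**Corollary 3.5.** Suppose such horizons exist, and let $n$ be large. By Lemma D.3 with $k=T_n$, the first $T_n$ steps have mass at most $3000n^2$. Put $K=\lceil C\log n\rceil$ and $n'=\lceil n^{1/10}\rceil$.

For each $m\in\{n,n'\}$, the first $T_m$ steps include $K$ steps of size at least $128$. Otherwise Lemma D.3 would give risk at least $c/(K^2T_m)$ with $m$ samples, which is not $O(m^{-1/2})$.

Apply Theorem 3.3 at horizon $T_n$ to the first $K$ such steps. They occur before $T_{n'}$, so $H'=O(n^{1/5})$. The risk is then at least $cn^{-2/5}/\log n$, a contradiction. ∎

## C Lower bound for arbitrary schedules

### C.1 Main lemmas and proof of Theorem 3.2

We use the following optimization lower bound as a black box.

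**Theorem C.1 (Jeong and Hong, 2026).** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$ and $0<\epsilon\le\frac12$. Suppose a predetermined schedule of $m$ steps guarantees
$$\min_{0\le i\le m}\|x_i-x^*\|^2\le\epsilon\|x_0-x^*\|^2$$
for all $L$-smooth, $L/\kappa$-strongly convex functions and all starting points. Then $m\ge c\kappa^{1/p}\log(1/\epsilon)$.

**Lemma C.2 (crowded long steps).** Let $\tau_1<\dots<\tau_j$, with $j\ge2$, index steps of size at least $\theta$. Suppose the interval $[\tau_1,\tau_j]$ contains at most $m$ steps, and its other steps have mass at most $M$. There is an absolute constant $C_1$ such that
$$\theta\ge C_1\left(m^p+\sqrt{m^pM}\right)\quad\Longrightarrow\quad R_n(h)\ge\frac{4^j}{(8(H+1))^4}.$$

**Lemma C.3 (step-size profile).** If $R_n(h)\le1$, then for all $N\ge C\log(2T)$,
$$h_{(N)}\le C\log^3(2T)\,(T/N)^p.$$

**Proof of Theorem 3.2.** The $n^{-1/2}$ term follows from the usual two-point argument. Take
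$$f(x;\xi)=\tfrac12\xi x+\tfrac12\operatorname{dist}^2\left(x,[-\tfrac12,\tfrac12]\right),$$
where $\xi\in\{\pm1\}$ has mean $\pm\delta$ and $\delta=1/(4\sqrt n)$. Under one of the two distributions, any estimator fails to have the sign of the minimizer with constant probability. This failure costs at least $\delta/4$.

For the other term we may assume $T\le n$ and $\varepsilon:=R_n(h)\le1$. Write $\lesssim$ for inequality up to a factor $C\log^Cn$. Lemma D.3 gives $H\le3000T^4$.

Let $k=\lceil C\log n\rceil$ and $s=1+\sum_{N>k}h_{(N)}$. By Lemma D.3,
$$1\lesssim s\varepsilon,\qquad H\lesssim s^2\varepsilon.$$
If $h_{(k)}\ge128$, then Theorem 3.3 applies to the $k$ largest steps. So in all cases
$$h_{(k)}\le\bar\theta:=128+C\sqrt{k\varepsilon}\,H\lesssim\varepsilon^{3/2}s^2.$$
Combining this with Lemma C.3,
$$s\lesssim1+\int_0^\infty\min\{\bar\theta,(T/x)^p\}\,dx\lesssim T\bar\theta^{\,1-1/p}\lesssim T\left(\varepsilon^{3/2}s^2\right)^{1-1/p}.$$
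Since $2/p-1>0$ and $s\gtrsim1/\varepsilon$, we conclude that
$$T\gtrsim s^{2/p-1}\varepsilon^{-\frac32(1-1/p)}\gtrsim\varepsilon^{-\frac12-\frac1{2p}}=\varepsilon^{-1/\gamma}.\qquad∎$$

### C.2 Chaining hard instances: Proof of Lemma C.2

Take $\kappa=Cm^p\ge2$ large enough that Theorem C.1, with $\epsilon=\frac12$, rules out every schedule of at most $m$ steps. Choose $C_1$ so that
$$\theta\ge24\kappa,\qquad\theta^2\ge2^{17}\kappa(M+1).$$

A *$t$-amplifier with gain $G$* is a finite convex function $\Psi$, with $\Psi(0)=0$ and a designated coordinate $z$, that has two properties:

- $\Psi$ is nonincreasing in $z$.
- GD on $\Psi^e$, started from $0$ at time $t$ with steps $h_t,h_{t+1},\dots$, satisfies $\Psi(\hat x_s)\ge-1$ and $\hat z_s\le G$ for $t\le s\le\tau_j$, and $z_{\tau_j+1}\ge2G$.

Put $t_1=0$ and $t_i=\tau_{i-1}+1$ for $i\ge2$, and let $A_i=H_{\tau_i}-H_{t_i}$. Then $A_i\le H$ for all $i$, and $A_i\le M$ for $i\ge2$. Let $\Gamma_i$ be the switch for $(t_i,\tau_i)$. We construct $t_i$-amplifiers backwards.

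**A single switch.** For a unit vector $e$, run GD from $0$ at time $t_i$ on the envelope of $\Gamma_i(w,-\frac12\langle e,y\rangle)$. The $y$-gradient is $-\frac12\pi_se$. Induction with Lemma D.2 gives
$$\hat y_s\in[0,1]e\quad(t_i\le s\le\tau_i),\qquad y_{\tau_i+1}=\ell e\quad\text{with }\ell\ge\theta/2.\tag{C.1}$$
The number $\ell$ depends on neither $e$ nor the dimension. The function equals $64A_i$ at the origin and is at least $-64$ at these proximal points.

For $i=j$, take $y=z$ scalar, subtract $64A_j$, and rescale by Lemma D.1(b). This gives a $t_j$-amplifier with gain $1/(8\sqrt{A_j+1})$.

**Inductive step.** Let $i<j$, and let $\Psi$ be a $t_{i+1}$-amplifier with gain $G$. Apply Theorem C.1 to the steps $h_{\tau_i+1},\dots,h_{\tau_j-1}$. After translating and scaling, we obtain a $\frac12$-smooth, $\frac1{2\kappa}$-strongly convex function $f$ with minimum $f(0)=0$. We also obtain a unit vector $e$ such that GD on $f$ from $y_{\tau_i+1}=\ell e$ satisfies $\|y_s\|^2\ge\ell^2/2$ for $\tau_i<s\le\tau_j$.

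Write $f=\varphi^e$ by Lemma D.1(c), and put
$$E=\frac{\ell^2}{128\kappa}\ge256(M+1).$$
The proximal points satisfy $\|\hat y_s\|\ge\|y_s\|/2$. Hence
$$\|\hat y_s\|\ge\frac\ell3,\qquad\varphi(\hat y_s)\ge\frac{\|\hat y_s\|^2}{4\kappa}\ge4E.\tag{C.2}$$
Define
$$\Phi(w,y,r)=\max\left\{\Gamma_i\left(w,-\tfrac12\langle e,y\rangle\right),\ \varphi(y)+E\,\Psi(r/\sqrt E)-E\right\}.$$

We claim that GD on $\Phi^e$ follows the envelope of the first branch through time $\tau_i$, and that of the second branch from then through time $\tau_j$. By Lemma D.1(a), it suffices to check that the stated branch attains the maximum at its own proximal points.

For $s\le\tau_i$, we have $r=0$. By (C.1), the second branch is at most $\frac12-E<-64$, so the first branch is larger.

For $\tau_i<s\le\tau_j$, the coordinate $w$ is frozen, $y$ follows GD on $f$, and $r$ follows the rescaled amplifier. By (C.2) and $\ell\ge12\kappa$, the second branch is at least
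$$\varphi(\hat y_s)-2E\ge\frac{\|\hat y_s\|^2}{8\kappa}\ge\frac{\|\hat y_s\|}2 .$$
By Lemma D.2(c), the first branch is at most $\|\hat y_s\|/2$. This proves the claim.

We have $\Phi(0)=64A_i$, and $\Phi\ge-64$ at all these proximal points. Subtracting $\Phi(0)$ and rescaling gives a $t_i$-amplifier with gain
$$\frac{G\sqrt E}{8\sqrt{A_i+1}}\ge2G\sqrt{\frac{M+1}{A_i+1}}.$$
Iterating, we obtain a $0$-amplifier $\Psi$ with gain $G\ge2^j/(16(H+1))$.

**Converting gain into final error.** Put $\delta=\frac1{2(H+1)}$, $\lambda=\sqrt{\delta/2}$ and $\beta=\delta\lambda G$. With a new scalar coordinate $u$, define
$$\Phi(u,r)=\left(\delta(1-u)+\lambda^2\Psi(r/\lambda)\right)_++\beta\,(z-\lambda G)_+ .$$
Its minimum is $0$, attained at $(1,0)$. So the deterministic loss $\Phi^e$ satisfies Assumption 1.

Through time $\tau_j$, GD moves $u$ at speed $\delta$ and follows the rescaled amplifier in $r$. Indeed, along this trajectory $\hat u_s\le\delta(H+1)=\frac12$. So the first bracket is nonnegative and the second is nonpositive at every proximal point. Hence $z_{\tau_j+1}\ge2\lambda G$.

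The first term of $\Phi$ is nonincreasing in $z$, so every later $z$-gradient is at most $\beta$. Therefore $\hat z_T\ge2\lambda G-\beta(H+1)=\frac32\lambda G$, and
$$\Phi^e(x_T)\ge\tfrac12\beta\lambda G=\frac{G^2}{16(H+1)^2}\ge\frac{4^j}{(8(H+1))^4}.\qquad∎$$

### C.3 Step-size profile: Proof of Lemma C.3

By Lemma D.3, $H\le3000T^4$. Choose $j=\lceil C\log(2T)\rceil$ with $4^j>(8(H+1))^4$. There is nothing to prove if $j>T$.

Fix $j\le N\le T$ and mark the $N$ largest steps. Group consecutive marked steps into $\lfloor N/j\rfloor\ge N/(2j)$ disjoint intervals, each containing $j$ of them. By averaging, one interval has length at most $m$ and unmarked mass at most $M$, where
$$m=\frac{4jT}N,\qquad M=\frac{4j}N\sum_{i>N}h_{(i)}.$$
Since $R_n(h)\le1$, Lemma C.2 forces $h_{(N)}<C_1(m^p+\sqrt{m^pM})$.

Let $Q=\max_{j\le N\le T}h_{(N)}(N/T)^p$. Because $p>1$, summing the tail gives $M\le CjQ(T/N)^p$. Hence
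$$Q\le C\left(j^p+\sqrt{j^{1+p}Q}\right),$$
and so $Q\le Cj^{1+p}\le Cj^3$. ∎

## D Helper lemmas

For a finite convex function $\Phi$, let $\Phi^e(x)=\min_y\{\Phi(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. The minimizing point is the *proximal point* $\hat x$.

**Lemma D.1 (envelopes).**

- (a) $\Phi^e$ is convex and 1-smooth, with the same minimizers and minimum as $\Phi$. Its gradient at $x$ is the unique $g$ with $g\in\partial\Phi(x-g)$. Moreover, $\hat x=x-g$ and $\Phi^e(x)\ge\Phi(\hat x)$.
- (b) Replacing $\Phi$ by $\lambda^2\Phi(\cdot/\lambda)$ and multiplying the starting point by $\lambda$ multiplies all GD iterates and proximal points by $\lambda$.
- (c) If $f$ is convex and $\frac12$-smooth with minimum $f(0)=0$, then $f=\varphi^e$ for a convex $\varphi$ with $f\le\varphi\le\frac12\|\cdot\|^2$.

*Proof.* Part (a) is standard, and (b) is a change of variables. For (c), put $\varphi(y)=\sup_x\{f(x)-\frac12\|x-y\|^2\}$. Taking $x=y$ gives the lower bound, and $f(x)\le\frac14\|x\|^2$ gives the upper bound. The function $\varphi+\frac12\|\cdot\|^2$ is the conjugate of the convex 1-smooth function $\frac12\|\cdot\|^2-f$, so it is 1-strongly convex. Thus $\varphi$ is convex. Finally, $\varphi(y)+\frac12\|x-y\|^2\ge f(x)$, with equality at $y=x-\nabla f(x)$. ∎

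For times $t_0\le\tau$, put $A=H_\tau-H_{t_0}$. The *switch* for $(t_0,\tau)$ is
$$\Gamma(w,v)=64A-8w+(w+v-8A-4)_+ .$$
It satisfies $\Gamma(0,0)=64A$, and $\Gamma(w,v)\ge-64$ whenever $w\le8A+8$.

**Lemma D.2 (switch).** Let $w_{t_0}=0$. For $t_0\le t\le\tau$, suppose that
$$\hat w_t=w_t+8-\pi_t,\qquad w_{t+1}=w_t+h_t(8-\pi_t),$$
where $\pi_t\in[0,1]$ is a subgradient of $(\cdot)_+$ at $\hat w_t+v_t-8A-4$, and $|v_t|\le1$. Then $\hat w_t\le8A+8$, and:

- (a) $\pi_t=0$ whenever $H_t\le H_\tau-1$. Consequently $\sum_{t<\tau}h_t\pi_t\le1$.
- (b) $\pi_\tau=1$.
- (c) If $h_\tau\ge1$ and $w\ge w_{\tau+1}$, then $\Gamma(w,v)\le v_+-40h_\tau$ for every $v$.

The assertion about $\pi_t$, and the bound on the partial sum through $t$, use the hypotheses only through time $t$.

*Proof.* We have $\hat w_t\le8(H_t-H_{t_0})+8$. If $H_t\le H_\tau-1$, the argument of the positive part is at most $-3$, so $\pi_t=0$. The remaining steps before $\tau$ have mass at most $1$, which proves (a).

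It follows that $\hat w_\tau\ge8A-1+7$. The argument is then at least $1$, which proves (b).

For (c), we have $w\ge8A-1+7h_\tau$. The two affine pieces of $\Gamma$ are therefore at most $8-56h_\tau$ and $v+3-49h_\tau$. ∎

**Lemma D.3 (quadratic losses).** Let $\varepsilon=R_n(h)$, $k\ge1$ and $s=1+\sum_{N>k}h_{(N)}$. Then
$$288k^2s\varepsilon\ge1,\qquad H\le3000k^4s^2\varepsilon.$$

*Proof.* On the deterministic loss $\frac\lambda2(x-1)^2$, the final error is $\frac\lambda2\prod_t(1-\lambda h_t)^2$. For $0\le\lambda\le1/(2s)$, we have $\prod_{N>k}(1-\lambda h_{(N)})\ge\frac12$. Hence the polynomial
$$r(\lambda)=\lambda\prod_{N\le k}(1-\lambda h_{(N)})^2,$$
of degree at most $3k$, is bounded by $8\varepsilon$ on this interval.

Markov's inequality states that $\max|r'|\le2(\deg r)^2\max|r|/\ell$ on an interval of length $\ell$. Applying it to $r$ and then to $r'$ gives
$$1=r'(0)\le288k^2s\varepsilon,\qquad4\sum_{N\le k}h_{(N)}=|r''(0)|\le36\cdot288\,k^4s^2\varepsilon.$$
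The first bound also gives $s\le288k^2s^2\varepsilon$. Since $H\le s+\sum_{N\le k}h_{(N)}$, the lemma follows. ∎
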